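# Curvature Can Hide Change Points from Two-Step-Size Detectors on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to detect change points in a manifold-valued stream is to run two stochastic estimates of the Karcher mean with different constant step sizes, and to threshold their distance. In Euclidean space, the noise-free peak of this statistic is a fixed fraction of the jump in the mean. We ask whether curvature can make the two estimates travel together, so that a large jump goes unnoticed. It can, and we determine by how much. For data in a ball of radius $R$, threshold $\xi$, and small step sizes of ratio $\rho$, the largest jump that can be missed on a Hadamard manifold is asymptotically $\xi\log(R/\xi)/\log\rho$. This value is attained by $2\times2$ positive definite matrices. At a fixed ratio, no tuning avoids a logarithmic factor in the detection delay. The factor disappears when the slow estimate is fed with the fast one instead of the data. This modification changes nothing in Euclidean space, and it satisfies Euclidean false alarm bounds, with sharp leading constants, on every Hadamard manifold.

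## 1. Introduction

Online change point detection (CPD) aims to report a change in the law of a data stream quickly, with few false alarms. When the law is unknown and memory is scarce, one can compare a fast moving average with a slow one, as in the NEWMA algorithm (Keriven et al., 2020). Wang, Borsoi and Richard (2024) carried this idea to Riemannian manifolds. They run two Riemannian stochastic gradient descent (R-SGD) estimates of the Karcher mean on the same samples, and raise an alarm when the estimates are far apart.

This design assumes that the fast estimate leaves the slow one behind whenever the Karcher mean jumps. In Euclidean space, that follows from linearity. On a Hadamard manifold it looks safe too, since negative curvature only strengthens the contraction of each estimate. However, the detector observes only the gap between the two. This paper asks: **how far can the Karcher mean jump while the two estimates stay together?** Our contributions are the following.

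1. **Size of hidden changes:** We construct changes that are missed although they exceed the threshold by an unbounded factor (Theorem 4.2). We prove an upper bound on all Hadamard manifolds with the same leading constant (Theorem 4.3 and Corollary 4.4).

2. **A detector without this loss:** We study a second Riemannian extension of NEWMA, in which the two averages are connected in series. Without a change, its second moment and its tail obey the Euclidean bounds (Theorem 4.5). Its response to a change is proportional to the jump (Theorem 4.6).

3. **Delay after optimal tuning:** We determine the best worst-case delay of both detectors, up to absolute constants (Theorem 4.7). At a fixed step size ratio, the two delays differ by a logarithmic factor.

## 2. Related work

**Online CPD:** The closest works are those of Keriven et al. (2020) and Wang et al. (2024). The first proves, in linear spaces, that the statistic after a change is at least proportional to the jump, up to noise (their Proposition 2). Theorem 4.2 shows that no such bound holds on Hadamard manifolds with a proportionality constant depending only on the step size ratio. The second bounds false alarm and detection rates on manifolds (their Theorems 4.2 and 4.3). Those bounds use a lower curvature bound, and are informative only when the threshold and the jump exceed the standard deviation of the data. Our guarantees need neither condition.

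Wang et al. (2025) compare a Karcher mean with a Huber centroid. Other procedures for metric-space data are given by Dubey and Müller (2020), Boniece et al. (2026) and Zhang et al. (2026). We know of no earlier study of the question asked here.

**Riemannian optimization:** A single recursive mean is well understood. Sturm (2003) proved its curvature-free mean square bound, and Funano (2010) and Brunel and Serres (2023) proved concentration. Constant step sizes are treated by Durmus et al. (2021) and Said (2021). Pischke (2026) approximates gradient flows by products of random proximal maps. Our auxiliary Lemma 4.1 combines Sturm's recursion, the Lipschitz argument of the two concentration papers, and the evolution variational inequality (Ambrosio et al., 2008).

Smoothing a moving average a second time is classical (Brown, 1963), and Tripuraneni et al. (2018) average R-SGD iterates along geodesics. What is new here is the comparison of the two resulting detectors. The Lyapunov function in Appendix A.4 is modeled on the perturbed energies used for Langevin dynamics (Mattingly et al., 2002).

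## 3. Background

Let $\mathcal M$ be a Hadamard manifold of positive dimension, with distance $d$. For $a\in[0,1]$, write $u\#_ax=\exp_u(a\exp_u^{-1}x)$. We use three standard inequalities (Sturm, 2003, Section 2):

$$d^2(u\#_ax,m)\le(1-a)d^2(u,m)+a\,d^2(x,m)-a(1-a)d^2(u,x),\tag{1}$$

$$d(u\#_ax,u'\#_ax')\le(1-a)d(u,u')+a\,d(x,x'),\tag{2}$$

$$d^2(x,u)-d^2(x,u')-d^2(x',u)+d^2(x',u')\le2\,d(u,u')\,d(x,x').\tag{3}$$

For a compactly supported law $P$, let $f(u)=\mathbb E_{x\sim P}\,d^2(u,x)$. Integrating (1) gives

$$f(u\#_au')\le(1-a)f(u)+af(u')-a(1-a)d^2(u,u'),\tag{4}$$

and letting $a\to0$ gives

$$f(u')\ge f(u)+\langle\nabla f(u),\exp_u^{-1}u'\rangle+d^2(u,u').\tag{5}$$

The unique minimizer of $f$ is the *Karcher mean*, and $\sigma^2=\min f$ is the *Karcher variance*. Closed balls are convex, and a closed ball containing the support of $P$ contains its mean. In Euclidean space, (1) and (4) are equalities.

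## 4. Proposed method

### 4.1. Problem background

The samples $(x_t)_{t\in\mathbb Z}$ are independent, with law $P_1$ for $t\le0$ and $P_2$ for $t\ge1$. Both laws are supported in one closed ball of radius $R$. Their Karcher means are $m_1,m_2$, and the *jump* is $\Delta=d(m_1,m_2)$. The null hypothesis is $P_1=P_2$.

An R-SGD step of size $a$ for the cost $\frac12d^2$ maps $u$ to $u\#_ax$. Fix $0<\lambda<\Lambda\le\frac12$. The detector of Wang et al. (2024), whose cost $d^2$ corresponds to halving these step sizes, is

$$y_t=y_{t-1}\#_\Lambda x_t,\qquad w_t=w_{t-1}\#_\lambda x_t,\qquad g_t=d(y_t,w_t).\tag{6}$$

It raises an alarm when $g_t>\xi$. We call it the *parallel* detector.

All recursions are taken in steady state, that is, started in the ball at a time tending to $-\infty$. The limit exists and is unique by (2). We write

$$\tau_a=-\log(1-a),\qquad q=\frac\Lambda\lambda,\qquad\rho=\frac{\tau_\Lambda}{\tau_\lambda}\in[q,2q],\qquad\eta=6R\sqrt{\Lambda L}.$$

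Here $L\ge4$ sets the error probability $e^{-L}$, and $\eta$ is the corresponding noise level. Note that $\rho/q\to1$ as $\Lambda\to0$.

### 4.2. The algorithm

The *cascade* detector keeps $y_t$ and lets the slow estimate follow it:

$$z_t=z_{t-1}\#_\lambda y_{t-1},\qquad h_t=(1-\lambda/\Lambda)\,d(y_t,z_t).\tag{7}$$

> **Algorithm 1: Cascade CPD**
>
> For each new sample $x$:
> 1. Set $z\leftarrow z\#_\lambda y$, and then $y\leftarrow y\#_\Lambda x$.
> 2. Raise an alarm if $(1-\lambda/\Lambda)\,d(y,z)>\xi$.

The two detectors have the same memory and cost. In Euclidean space, $\frac\lambda\Lambda y_t+(1-\frac\lambda\Lambda)z_t$ satisfies the recursion of $w_t$, so **$h_t=g_t$ on every stream**. Any difference between the detectors is therefore due to curvature.

### 4.3. Theoretical analysis

All proofs are in Appendix A. The examples of hidden changes use the following assumption, which holds for positive definite matrices (Section 5.1).

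**Assumption (H).** $\mathcal M$ contains a totally geodesic hyperbolic plane, and the unit of length is chosen so that this plane has curvature $-1$.

#### 4.3.1. Non-asymptotic tracking of the gradient flow

Let $f_2$ be the function $f$ associated with $P_2$. Put $\gamma(s)=m_1$ for $s\le0$, and let $\dot\gamma=-\frac12\nabla f_2(\gamma)$ for $s>0$.

**Lemma 4.1.** *For every $t$, each of the following inequalities fails with probability at most $e^{-L}/2$:*

$$d(y_t,\gamma(t\tau_\Lambda))\le\frac\eta2,\qquad d(w_t,\gamma(t\tau_\lambda))\le\frac\eta2,\qquad d(z_t,m_1)\le\frac\eta2\quad(\text{the last for }t\le1).\tag{8}$$

Thus both parallel estimates follow the same curve, one $\rho$ times faster than the other:

$$\mathbb P\big(|g_t-D(t\tau_\lambda)|>\eta\big)\le e^{-L},\qquad D(s):=d(\gamma(s),\gamma(\rho s)).\tag{9}$$

In Euclidean space $D(s)=\Delta(e^{-s}-e^{-\rho s})$, whose peak is $\Delta/4$ when $\rho=2$. In general, $D$ measures displacement per unit of *logarithmic* time. It stays small if the motion of $\gamma$ is spread over many time scales.

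#### 4.3.2. Hidden changes

**Theorem 4.2.** *Assume (H), and let $\ell\ge1$ and $Q=\log(R/\ell)\ge7$. There are laws $P_1,P_2$ in a ball of radius $R$, which are translates of each other in the hyperbolic plane, such that*

$$\Delta\ge\ell\big(Q-\log(10Q^2)\big)\qquad\text{and}\qquad\mathbb P\Big(g_t>\frac{Q}{Q-1}\,\ell\log\rho+\eta\Big)\le e^{-L}\tag{10}$$

*for all $t$, all $L\ge4$ and all step sizes.*

The change is a pure shift, and one pair of laws serves for all step sizes. The mechanism is that distant points of the hyperbolic plane pull along a geodesic with almost constant force, as they would pull a median. This lets us prescribe a flow that advances like $\ell\log s$. The next theorem shows that nothing worse can happen.

**Theorem 4.3.** *On any Hadamard manifold, let $n\ge1$ and $\xi>0$, and suppose that*

$$\Delta>(\xi+2\eta)\Big[3+\log_\rho^+\frac{4R\lambda n}{\xi}+\frac1{n(\Lambda-\lambda)}\Big].\tag{11}$$

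*Then $\mathbb P(g_t>\xi)\ge1-e^{-L}$ for some $t\in\{1,\dots,n\}$.*

Call a change *hidden* if $\mathbb P(g_t>\xi)\le e^{-L}$ for every $t$.

**Corollary 4.4.** *Assume (H), fix $\rho>1$, and let $\xi\ge2\log\rho$. As $R/\xi\to\infty$ and $\eta/\xi\to0$, the supremum of the jumps of hidden changes is*

$$(1+o(1))\,\xi\,\frac{\log(R/\xi)}{\log\rho}.\tag{12}$$

*The upper bound holds on every Hadamard manifold.*

For $\rho=2$, the Euclidean value $4\xi$ is therefore replaced by $\xi\log_2(R/\xi)$.

#### 4.3.3. Performance guarantee

We now turn to the cascade. Set

$$c=(2-\lambda)(\lambda+\Lambda-\lambda\Lambda),\qquad\beta=(\Lambda-\lambda)^2/c.$$

**Theorem 4.5.** *Under the null hypothesis, on any Hadamard manifold,*

$$\mathbb E\,h_t^2\le\beta\,\mathbb E\,d^2(y_t,x_{t+1})\le\frac{\beta\sigma^2}{1-\Lambda}.\tag{13}$$

*The first inequality is an equality in Euclidean space. Moreover, for $L\ge2q$,*

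$$\mathbb P\Big(h_t>R\sqrt\beta\,\big(\sqrt{2L}+16\sqrt q\big)\Big)\le e^{-L}.\tag{14}$$

For a given one-step prediction error, which can be estimated from the stream, flat space is thus exactly the worst case for the second moment.

The leading constant in (14) is also sharp. For samples $\pm R$ on a geodesic, $h_t$ is the absolute value of a Rademacher sum of variance $\beta R^2/(1-\Lambda/2)$. This sum is asymptotically Gaussian as $\Lambda\to0$ with $q$ fixed. Separate bounds on $y_t$ and $z_t$ would lose the cancellation that produces $\beta$.

**Theorem 4.6.** *On any Hadamard manifold and for any $n\ge1$, with probability at least $1-e^{-L}$,*

$$\max_{1\le t\le n}h_t\ge\Big(1-\frac\lambda\Lambda\Big)\frac{\Delta\big(1-(1-\Lambda)^n\big)-\eta}{1+\lambda(n-1)}.\tag{15}$$

Take $\Lambda=2\lambda$, the ratio used by Wang et al. (2024), and $n=\lceil3/(2\Lambda)\rceil$. Then the cascade detects every jump $\Delta>4.6\,\xi+1.3\,\eta$ with probability at least $1-e^{-L}$, whatever the curvature and dimension.

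#### 4.3.4. Delay after optimal tuning

One might hope to repair the parallel detector by retuning it. Fix $\mathcal M,R,L$, a minimal jump $\Delta$ and a ratio $q\ge2$. Let $n_g$ be the least $n$ for which some $\Lambda$ and $\xi$ satisfy both of the following, for all laws in a ball of radius $R$:

- Under the null hypothesis, $\mathbb P(g_t>\xi)\le e^{-L}$.
- If the jump is at least $\Delta$, then $\mathbb P(\max_{1\le t\le n}g_t>\xi)\ge\frac12$.

Define $n_h$ in the same way for the cascade. The symbol $\asymp$ hides only absolute constants.

**Theorem 4.7.** *Assume (H). There is an absolute constant $C$ such that, if $R\ge C\Delta$, $L\ge3\log(R/\Delta)$ and $\Delta\ge\log(R/\Delta)$, then*

$$n_g\asymp\frac{R^2L}{\Delta^2}\Big(1+\frac{\log(R/\Delta)}{\log q}\Big),\qquad n_h\asymp\frac{R^2L}{\Delta^2}.\tag{16}$$

*Assumption (H) and the condition $\Delta\ge\log(R/\Delta)$ are needed only for the lower bound on $n_g$.*

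The order $R^2L/\Delta^2$ is the classical one on the real line (Lorden, 1971). The parallel detector attains it only if $q$ is at least a fixed positive power of $R/\Delta$. In that case its slow estimate remembers far longer than its fast one.

## 5. Application to specific manifolds

### 5.1. The manifold of SPD matrices

On the manifold $\mathcal S_p^{++}$ of symmetric positive definite (SPD) matrices with the affine invariant metric,

$$\Sigma\#_aX=\Sigma^{1/2}\big(\Sigma^{-1/2}X\Sigma^{-1/2}\big)^a\Sigma^{1/2}.$$

Algorithm 1 therefore costs $O(p^3)$ operations per sample.

The matrices $\operatorname{diag}(A,I_{p-2})$ with $A\in\mathcal S_2^{++}$ and $\det A=1$ form a totally geodesic plane of curvature $-\frac12$. Hence (H) holds for all $p\ge2$, with unit of length $\sqrt2$. The change in Theorem 4.2 is then a congruence $\Sigma\mapsto G\Sigma G^T$ with $G$ diagonal, that is, a change of gain in two channels.

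In higher dimension, arbitrarily small jumps also suffer an unbounded loss.

**Proposition 5.1.** *Let $p\ge2k$, $0<\delta\le1$ and $R=2^{k+1}$, in the above unit. There are laws on $\mathcal S_p^{++}$, in a ball of radius $R$, with $\Delta=\delta\sqrt k$ and*

$$\mathbb P\big(g_t>\delta\sqrt{5+\log_2\rho}+\eta\big)\le e^{-L}\quad\text{for all }t.$$

### 5.2. The Grassmann manifold

Algorithm 1 can be run on the Grassmann manifold using minimizing geodesics. The pathwise inequality (27) below still holds, so a large displacement of the fast estimate cannot be hidden. Our probabilistic bounds use nonpositive curvature, and we do not claim them in this case.

## 6. Discussion

Two algorithms that coincide in Euclidean space have different worst-case delays on curved spaces. The parallel detector can miss jumps of the size (12), while the cascade keeps the Euclidean guarantees. The main limitations are as follows.

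- The loss is logarithmic, and our examples have dispersion far above the radius of curvature. For SPD matrices this means extremely ill-conditioned samples. The results do not contradict the experiments of Wang et al. (2024), and we report no experiments.
- The comparison concerns worst cases. We do not claim that the cascade is better for every law, or that the constant $4.6$ is optimal.
- We assume bounded independent samples, exact geodesic steps, a constant threshold, and steady state before the change.

## A. Proofs of the main results

### A.1. Lemma 4.1

**The flow.** By (5), for $s>0$ and any point $u$,

$$\frac{d}{ds}d^2(\gamma(s),u)=\langle\nabla f_2(\gamma),\exp_\gamma^{-1}u\rangle\le f_2(u)-f_2(\gamma(s))-d^2(\gamma(s),u).\tag{17}$$

The function $f_2\circ\gamma$ is nonincreasing, so $\|\dot\gamma\|^2\le f_2(\gamma)\le f_2(m_1)\le4R^2$. Also $f_2(\gamma)-f_2(m_2)\ge d^2(\gamma,m_2)$ by (5). Taking $u=m_2$ in (17), we obtain for $s,s'\ge0$

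$$\|\dot\gamma\|\le2R,\qquad d(\gamma(s+s'),m_2)\le e^{-s'}d(\gamma(s),m_2).\tag{18}$$

**Mean square error.** Let $a\in\{\lambda,\Lambda\}$, $u_t=u_{t-1}\#_ax_t$ and $\gamma_t=\gamma(t\tau_a)$. Let $f$ correspond to the law of $x_t$. For $t\ge1$, integrate (17) over $[(t-1)\tau_a,t\tau_a]$, using $f(\gamma(s))\ge f(\gamma_t)$ and $e^{-\tau_a}=1-a$. This gives

$$d^2(\gamma_t,u)\le(1-a)d^2(\gamma_{t-1},u)+a\big(f(u)-f(\gamma_t)\big).$$

For $t\le0$ the same inequality follows from (5), since $\gamma_t=\gamma_{t-1}=m_1$. Together with (1), it yields

$$\begin{aligned}\mathbb E[d^2(u_t,\gamma_t)\mid u_{t-1}]&\le(1-a)d^2(u_{t-1},\gamma_t)+af(\gamma_t)-a(1-a)f(u_{t-1})\\&\le(1-a)^2d^2(u_{t-1},\gamma_{t-1})+a^2f(\gamma_t).\end{aligned}$$

Iterating gives $\mathbb E\,d^2(u_t,\gamma_t)\le4R^2a/(2-a)$. Hence $\mathbb E\,d(u_t,\gamma_t)\le2R\sqrt\Lambda\le R\sqrt{\Lambda L}$.

**Concentration.** McDiarmid's (1989) inequality states that a function of independent variables, which changes by at most $b_j$ when the $j$-th variable changes, exceeds its mean by $r$ with probability at most $\exp(-2r^2/\sum_jb_j^2)$. It applies to the steady state by uniform approximation.

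By (2), changing $x_{t-j}$ moves $u_t$ by at most $b_j=2Ra(1-a)^j$, and $\sum_jb_j^2\le4R^2\Lambda$. Taking $r=2R\sqrt{\Lambda L}$ gives

$$\mathbb P\big(d(u_t,\gamma_t)>\eta/2\big)\le e^{-2L}\le e^{-L}/2.$$

Finally, (2) gives $d(z_t,m_1)\le\sum_{j\ge0}\lambda(1-\lambda)^jd(y_{t-1-j},m_1)$. For $t\le1$, its mean is therefore at most $2R\sqrt\Lambda$. Again by (2), the sequence of difference bounds for $z_t$ is a convex combination of shifts of the sequence for $y_t$, so its squared $\ell^2$ norm is at most $4R^2\Lambda$. The same tail bound follows. ∎

### A.2. Theorem 4.2

**Construction.** Fix a geodesic in the hyperbolic plane, called the axis. Let $(s,b)$ be the point at signed distance $b$ from the axis whose projection has arclength coordinate $s$.

Put $r=R/2$. Let $S$ be the minimum of $r$ and an exponential variable of mean $\ell$. Under $P_2$, the sample is $(r,0)$ with probability $\frac12$, and is $(S,r)$ or $(S,-r)$ with probability $\frac14$ each.

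The distance $d_r(u)$ from $(\theta,0)$ to $(\theta+u,\pm r)$ satisfies $\cosh d_r(u)=\cosh u\cosh r$. Therefore

$$\psi_r(u):=\tfrac12(d_r^2)'(u)=d_r(u)\coth d_r(u)\,\tanh u.$$

The function $\psi=\psi_r$ is odd, and it is increasing by (1). Since $r\le d_r(u)\le r+|u|$ and $x\le x\coth x\le x+1$,

$$r\tanh u\le\psi(u)\le(r+u+1)\tanh u\qquad(u\ge0).\tag{19}$$

The plane is totally geodesic and $P_2$ is symmetric about the axis, so $\nabla f_2$ is tangent to the axis along it. The flow on the axis is $\dot\theta=v(\theta)$, where

$$2v(\theta)=r-\theta+I(\theta),\qquad I(\theta)=\mathbb E\,\psi(S-\theta).$$

The function $v$ is strictly decreasing, with $v(0)>0>v(r)$. Its zero $\theta_*\in(0,r)$ is the position of $m_2$.

**Size of the jump.** Let $0\le\theta<r$. We have $\psi(S-\theta)\ge0$ with probability $e^{-\theta/\ell}$, and $\psi(S-\theta)\ge-(r+\theta+1)$ otherwise. Hence

$$2v(\theta)\ge re^{-\theta/\ell}-2\theta-1.\tag{20}$$

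Put $u=\theta_*/\ell$. Since $\ell\ge1$, (20) gives $re^{-u}\le\ell(2u+1)$, that is, $u\ge Q-\log(4u+2)$. Considering the cases $u\le Q$ and $u>Q$, we get $\theta_*\ge\ell(Q-\log(4Q+2))$.

Let $\theta_0=\log(2Q)$. Then

$$\theta_*-\theta_0\ge\ell\big(Q-\log(10Q^2)\big)>0.$$

Define $P_1$ by translating $P_2$ along the axis by $\theta_0-\theta_*$. Its mean is at $\theta_0$, which proves the bound on $\Delta$. Both coordinates of every sample lie in $[-r,r]$, so both supports are within distance $2r=R$ of $(0,0)$.

**Speed of the flow.** Integration by parts gives

$$I(\theta)=-\psi(\theta)+\int_0^r\psi'(s-\theta)e^{-s/\ell}\,ds.$$

Dropping the nonnegative contribution of the atom of $S$ at $r$, we get

$$-\ell I'(\theta)=\ell\,\mathbb E\,\psi'(S-\theta)\ge I(\theta)+\psi(\theta).$$

By (19), $r-\psi(\theta)\le2re^{-2\theta}$. Consequently,

$$2(\ell v'+v)\le r-\psi(\theta)-\theta-\ell\le2re^{-2\theta}-\theta-1.$$

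For $\theta\in[\theta_0,\theta_*)$ we have $2e^{-\theta}\le1/Q$ and $e^{-\theta}\le e^{-\theta/\ell}$. The right side is then at most $(re^{-\theta/\ell}-2\theta-1)/Q$, which is at most $2v/Q$ by (20). Thus $-v'/v\ge(Q-1)/(Q\ell)$ on this interval.

The flow started at $\theta_0$ stays in the interval, and $\frac d{ds}\frac1{v(\theta(s))}=-\frac{v'}{v}$. It follows that

$$\dot\theta(s)\le\frac{Q}{Q-1}\,\frac\ell s,\qquad D(s)=\int_s^{\rho s}\dot\theta\le\frac{Q}{Q-1}\,\ell\log\rho.$$

Since $D(s)=0$ for $s\le0$, (9) completes the proof. ∎

### A.3. Theorem 4.3 and Corollary 4.4

Let $s_n=n\tau_\lambda\le2\lambda n$, $G=\max_{0\le s\le s_n}D(s)$ and $k=\lceil\log_\rho^+(4R\lambda n/\xi)\rceil$. Split the flow at the times $s_n\rho^{-j}$. By the speed bound in (18),

$$d(m_1,\gamma(s_n))\le2Rs_n\rho^{-k}+\sum_{j=1}^kD(s_n\rho^{-j})\le\xi+kG.\tag{21}$$

By the contraction in (18), $D(s_n)\ge(1-e^{-(\rho-1)s_n})\,d(\gamma(s_n),m_2)$. We have $(\rho-1)s_n=n(\tau_\Lambda-\tau_\lambda)\ge n(\Lambda-\lambda)$, and $(1-e^{-x})^{-1}\le1+1/x$. Therefore

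$$d(\gamma(s_n),m_2)\le G\Big(1+\frac1{n(\Lambda-\lambda)}\Big).\tag{22}$$

If $G\le\xi+2\eta$, the sum of (21) and (22) contradicts (11). So $D(s)>\xi+2\eta$ for some $s\in(0,s_n]$.

Take $t=\lceil s/\tau_\lambda\rceil\in\{1,\dots,n\}$. By (18),

$$|D(t\tau_\lambda)-D(s)|\le2R(\tau_\lambda+\tau_\Lambda)\le8R\Lambda\le\eta.$$

Hence $D(t\tau_\lambda)>\xi+\eta$, and (9) proves the theorem.

In the corollary, the assumptions force $\Lambda\to0$ and $q\to\rho$. With $n=\lceil1/\Lambda\rceil$, the bracket in (11) is $\log_\rho(R/\xi)+O(1)$, which gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,\frac12]$ and apply Theorem 4.2 with $\ell=(1-\varepsilon)\xi/\log\rho\ge1$. Then $Q\sim\log(R/\xi)\to\infty$, so the change is eventually hidden. Its jump is at least $(1-\varepsilon-o(1))\,\xi\log_\rho(R/\xi)$. Let $\varepsilon\to0$. ∎

### A.4. Theorem 4.5

Let $m$ be the Karcher mean and $F=f-\sigma^2\ge0$. Write $y,z$ for the states at time $t$, and $x=x_{t+1}$. A subscript $+$ denotes time $t+1$. Set

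$$A=d^2(y,z),\qquad B=F(z),\qquad Y=d^2(y,m).$$

The point $z_+=z\#_\lambda y$ does not depend on $x$, and $d^2(y,z_+)=(1-\lambda)^2A$. By (1) and (4),

$$A_+\le(1-\Lambda)(1-\lambda)^2A+\Lambda\big[d^2(x,z_+)-d^2(x,y)\big]+\Lambda^2d^2(x,y),\tag{23}$$

$$Y_+\le(1-\Lambda)Y+\Lambda\big[d^2(x,m)-d^2(x,y)\big]+\Lambda^2d^2(x,y),\tag{24}$$

$$B_+\le(1-\lambda)B+\lambda F(y)-\lambda(1-\lambda)A.\tag{25}$$

Expanding the definition of $c$ also gives

$$c=1-(1-\Lambda)(1-\lambda)^2+\Lambda(1-\lambda),\qquad c\le4\Lambda.\tag{26}$$

**Second moment.** By stationarity, (25) gives $\mathbb EB-\mathbb EF(y)\le-(1-\lambda)\mathbb EA$. The left side is the mean of the bracket in (23). So (23) and (26) give

$$c\,\mathbb EA\le\Lambda^2\,\mathbb E\,d^2(x,y).$$

This is the first inequality in (13), and every step is an equality in Euclidean space. Taking expectations in (24) gives $(1-\Lambda)\mathbb E\,d^2(x,y)\le\sigma^2-\mathbb EY$, which proves the second.

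**Tail.** Let $\varepsilon\in(0,1]$, and define

$$\Psi=A+\kappa B+\varepsilon Y,\qquad\kappa=(1+\varepsilon)q-\Lambda\in(0,2q],\qquad\nu=\frac{c}{2(1+8\varepsilon)\Lambda^2R^2}.$$

Condition on $(y,z)$, and put

$$U=d^2(x,z_+)-d^2(x,y)+\varepsilon\big[d^2(x,m)-d^2(x,y)\big].$$

Its conditional mean is $B_+-(1+\varepsilon)F(y)$. By (3), it ranges over an interval of length at most $4R(\sqrt A+\varepsilon\sqrt Y)$. Hoeffding's lemma and the Cauchy–Schwarz inequality give

$$\frac1\nu\log\mathbb E_x\,e^{\nu\Lambda(U-\mathbb E_xU)}\le2\nu\Lambda^2R^2(1+8\varepsilon)\Big(A+\frac{\varepsilon Y}8\Big)\le cA+\frac{\varepsilon\Lambda}2Y.$$

Using (23), (24) and $d(x,y)\le2R$, we obtain

$$\begin{aligned}\frac1\nu\log\mathbb E_x\,e^{\nu\Psi_+}\le{}&\big[(1-\Lambda)(1-\lambda)^2+c\big]A+(\kappa+\Lambda)B_+-\Lambda(1+\varepsilon)F(y)\\&+\varepsilon(1-\Lambda/2)Y+4(1+\varepsilon)\Lambda^2R^2.\end{aligned}$$

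Now insert (25). Since $(\kappa+\Lambda)\lambda=\Lambda(1+\varepsilon)$, the terms in $F(y)$ cancel. By (26),

$$\begin{aligned}\frac1\nu\log\mathbb E_x\,e^{\nu\Psi_+}&\le\Psi-\varepsilon\Lambda\big[(1-\lambda)A+B+Y/2\big]+4(1+\varepsilon)\Lambda^2R^2\\&\le(1-\varepsilon\lambda/2)\Psi+8\Lambda/\nu.\end{aligned}$$

The last line uses $1-\lambda\ge\frac12$, $\kappa\le2q$ and $4(1+\varepsilon)\nu\Lambda^2R^2\le2c$.

The quantity $M=\log\mathbb E\,e^{\nu\Psi}$ is finite because $\Psi$ is bounded. Stationarity and Jensen's inequality give $M\le(1-\varepsilon\lambda/2)M+8\Lambda$, so $M\le16q/\varepsilon$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$h_t^2\le(1-\lambda/\Lambda)^2\,\Psi\le2\beta R^2(1+8\varepsilon)(L+16q/\varepsilon).$$

For $\varepsilon=\sqrt{2q/L}\le1$, the right side equals $\beta R^2(\sqrt{2L}+16\sqrt q)^2$. ∎

### A.5. Theorem 4.6

Since $d(z_t,z_{t+1})=\lambda\,d(y_t,z_t)$, the triangle inequality gives, on every stream,

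$$d(z_1,y_n)\le\big(1+\lambda(n-1)\big)\max_{1\le t\le n}d(y_t,z_t).\tag{27}$$

By (18), $d(m_1,\gamma(n\tau_\Lambda))\ge\Delta(1-(1-\Lambda)^n)$. By Lemma 4.1, with probability at least $1-e^{-L}$,

$$d(z_1,m_1)+d(y_n,\gamma(n\tau_\Lambda))\le\eta.$$

Combining these two bounds with (27) gives (15). ∎

### A.6. Theorem 4.7

Put $N=R^2L/\Delta^2$ and $K=1+\log_q(R/\Delta)$.

**Upper bounds.** Take $\xi=\eta$. By Lemma 4.1, both detectors satisfy the false alarm constraint.

For the cascade, choose $\Lambda=1/(3600N)$, so that $\eta=\Delta/10$, and let $n=\lceil1/\Lambda\rceil$. The right side of (15) is at least $\frac13(1-e^{-1}-0.1)\Delta>\xi$. Thus $n_h=O(N)$.

For the parallel detector, choose $\Lambda=1/(384^2K^2N)$, so that $\eta=\Delta/(64K)$, and let $n=\lceil1/(K\Lambda)\rceil$. Then

$$\frac1{n(\Lambda-\lambda)}\le2K,\qquad\frac{4R\lambda n}\xi\le\frac{256R}\Delta.$$

The bracket in (11) is at most $3+(K+7)+2K\le13K$, so the right side of (11) is at most $39\Delta/64$. Thus $n_g=O(KN)$.

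**A lower bound on the threshold.** Let $\Lambda,\xi,n$ satisfy the two constraints, for either detector. Consider samples $\pm R$ with equal probabilities on a geodesic. Then

$$g_t=h_t=R\Big|\sum_{j\ge0}a_j\epsilon_j\Big|,\qquad a_j=\Lambda(1-\Lambda)^j-\lambda(1-\lambda)^j,$$

where the $\epsilon_j$ are independent signs. Since $q\ge2$, the first $J=\lfloor1/(4\Lambda)\rfloor+1$ coefficients are at least $\Lambda/4$.

We use the blocking argument of Montgomery-Smith (1990). Among these indices, choose $k=\min(J,\lfloor L/4\rfloor)$ disjoint blocks, each of size at least $J/(2k)$. A block sum $Z$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(Z\ge\frac12\sqrt{\mathbb EZ^2})\ge3/32$.

The sum over the remaining indices is nonnegative with probability at least $\frac12$. Hence, with probability at least $\frac12(3/32)^k>e^{-4k}\ge e^{-L}$, the statistic is at least $\frac{R\Lambda}8\sqrt{kJ/2}$. The false alarm constraint thus forces

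$$\xi\ge\frac R{64}\min\big(1,\sqrt{\Lambda L}\big).\tag{28}$$

**A lower bound on the delay.** For point masses at distance $\Delta$,

$$g_t=h_t=\Delta\big((1-\lambda)^t-(1-\Lambda)^t\big)\le\Delta\min(1,\Lambda t).$$

So $\xi<\Delta$ and $n>\xi/(\Lambda\Delta)$. For $C\ge64$, (28) then forces $\Lambda L<1$ and $\xi\ge R\sqrt{\Lambda L}/64$. Eliminating $\Lambda$ gives

$$n\ge2^{-12}N\,\frac\Delta\xi\ge2^{-12}N.\tag{29}$$

This proves the lower bound on $n_h$, and shows that $n_g\ge2^{-12}N$.

**The logarithmic factor.** Apply Theorem 4.2 with radius $R'=R/768$ and $\ell=4\Delta/\log(R/\Delta)$. For $C$ large, we have $1\le\ell\le\Delta$ and

$$Q=\log(R'/\ell)\ge\max\big(16,\tfrac12\log(R/\Delta)\big).$$

The resulting jump is at least $\ell Q/2\ge\Delta$. The noise level for radius $R'$ is $6R'\sqrt{\Lambda L}\le\xi/2$.

If $\xi\ge4\ell\log\rho$, this change is hidden. A union bound then gives $n\ge e^L/2$. Since $L\ge3\log(R/\Delta)$, this is at least $N\log(R/\Delta)$ for $C$ large.

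If $\xi<4\ell\log\rho$, then (29) and $\rho\le2q\le q^2$ give $n\ge2^{-17}N\log_q(R/\Delta)$.

In both cases, together with (29), $n$ is at least an absolute multiple of $KN$. ∎

### A.7. Proposition 5.1

Block diagonal matrices give a totally geodesic product of $k$ hyperbolic planes in $\mathcal S_p^{++}$. Use the coordinates of Appendix A.2 in each factor.

Under $P_2$, let the components be independent, with the $j$-th uniform on the two points $(0,\pm r_j)$, where $r_j=2^{j-1}$. Obtain $P_1$ by translating every component by $\delta$ along its axis. Then $\Delta=\delta\sqrt k$, and both supports lie within $2^k/\sqrt3+\sqrt k\le R$ of the origin.

The flow splits into $\dot\theta_j=-\psi_{r_j}(\theta_j)$ with $\theta_j(0)=\delta$. By (19), $\frac34r_j\theta\le\psi_{r_j}(\theta)\le3r_j\theta$ on $[0,1]$. With $u_j=r_js$, it follows that

$$0\le\theta_j(s)-\theta_j(\rho s)\le\delta\,e^{-3u_j/4}\min(1,3\rho u_j).$$

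The $u_j$ form a geometric sequence of ratio $2$. Their contributions to $D(s)^2/\delta^2$ are bounded as follows:

- The indices with $u_j\le1/(3\rho)$ contribute at most $4/3$.
- Those with $1/(3\rho)<u_j<1$ contribute at most $1+\log_2(3\rho)$.
- Those with $u_j\ge1$ contribute at most $\sum_{i\ge0}e^{-3\cdot2^{i-1}}<0.3$.

Hence $D(s)^2\le\delta^2(5+\log_2\rho)$, and (9) completes the proof. ∎
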